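# When Compositional Generalization Forces the True Hierarchy: A Necessity Theorem and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a model that generalizes compositionally reproduce the structure of its task? Li (2025) proposed structural alignment with unambiguous, minimized representations as a necessary and sufficient condition, but the necessity proof aligns the model with itself. We study alignment with the hierarchy that generates the data, keeping Li's requirement that test component inputs occur in training.

For a fixed hierarchy of random tables with $N$ entries each, we prove that every model that generalizes with few component calls and few samples contains that hierarchy. Its calls represent the true intermediate values, in the true order. With $s$ calls and $m$ samples, their ambiguity and redundancy are $O(s\log(2s+m/N))$ bits. We then show that necessity fails for larger models: with polylogarithmically many calls, a model can generalize perfectly from $N^{1+\epsilon}$ samples although no call aligns with any true component. Finally, bounded-size models can evade unambiguous representation on the two-hop task if and only if private information retrieval is possible with a constant number of servers and logarithmic communication.

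## 1 Introduction

Fodor and Pylyshyn (1988) argued that systematic behavior calls for internal representations that mirror the structure of what is represented. Connectionists replied that distributed codes can do the same work (Smolensky 1990). Behind this debate is a mathematical question: what does successful generalization imply about the inside of a model?

Li (2025) gives a clean setting for the question. A model is a graph of deterministic components, and a test prediction is guaranteed only when every component receives an input seen in training. Li proves that such a model generalizes if and only if it is aligned with some reference graph and represents its values without ambiguity or redundancy. The necessity direction, however, takes the model itself as the reference. It therefore does not relate the model to the task's true hierarchy.

We establish that relation. The task is a fixed hierarchy of random tables over an alphabet of size $q$, each with $N=q^r$ entries. The model's wiring, components and training set may all be chosen with full knowledge of the task.

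**Theorem 1 (Necessity of the True Hierarchy).** *Fix an admissible hierarchy (Definition 1) and $\delta\in(0,1)$. There is a constant $C$ such that, for large $q$ and with probability at least $1-\delta$ over the tables, the following holds for all graph models and training sets simultaneously. If the model makes $s$ calls, the training set has $m$ samples, and*
$$L=(2s+m/N)^{Cs}\le q^{1/3},$$
*then at most a $\delta$ fraction of all inputs are solved (Definition 4) but not $L$-aligned (Definition 6).*

Informally, both of Li's principles hold with respect to the true hierarchy:

1. **Structure.** Each true component is played by a call of the model, and each true dependency is a path between such calls.
2. **Representation.** The inputs of these calls agree with the true component inputs up to $\log_2 L$ bits of ambiguity and redundancy.

Our contributions are:

1. **A necessity theorem** (Theorem 1). The error is $O(1)$ bits when $s=O(1)$ and $m=O(N)$. It is $o(\log q)$ bits when $s=o(\log q/\log\log q)$ and $m\le N(\log q)^{O(1)}$.
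2. **A counterexample for larger models** (Theorem 2). Polylogarithmically many calls suffice to generalize from $N^{1+\epsilon}$ samples with no alignment.
3. **Alignment without prior knowledge of the wiring** (Corollary 1), from $O(N\log q)$ random samples.
4. **An equivalence for bounded-size models** (Theorem 3), between evading unambiguous representation and a long-standing problem in private information retrieval.

As a preview, let $y=g(f(x_1,x_2),x_3)$. Consider a model with ten calls that generalizes from $O(q^2)$ of the $q^3$ inputs. It may be wired in any way and may store any encoding of the two tables. Even so, on most inputs, one of its calls identifies $(x_1,x_2)$ up to constantly many candidates, and a call downstream of it does the same for $(f(x_1,x_2),x_3)$.

## 2 Definitions and Assumptions

Write $[q]=\{0,\dots,q-1\}$. The hierarchy is fixed, constants may depend on it, and $q\to\infty$. Unless stated otherwise, probabilities refer to a uniform input $x\in[q]^n$.

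### 2.1 Setting Definitions

**Definition 1 (Hierarchy).** A *hierarchy* is a directed acyclic graph with $n$ input nodes and $k$ *gates*. Each gate is fed by an ordered tuple of $r\ge2$ distinct nodes. One gate, the *root*, is the only node that feeds nothing. Each gate $v$ applies a table $f_v:[q]^r\to[q]$. Gates may share a table, and distinct tables are independent and uniformly random.

We write $\mathbf z_v(x)$ for the input tuple of $v$ and $z_v(x)$ for its value. The label of $x$ is the root's value, and $N=q^r$.

A hierarchy is *admissible* in either of two cases:

- It is a tree, with any pattern of sharing.
- No table is shared, the nodes feeding any one gate are reached from the inputs by $r$ vertex-disjoint paths, and the union of the nodes feeding any two gates is reached by $r+1$ such paths. Paths of length zero are allowed.

**Definition 2 (Graph Model).** A *graph model* is a fixed acyclic graph on the input nodes and $s$ further nodes, its *calls*. Each call applies a deterministic function, its *component*, to a tuple of at most $n+s$ earlier nodes. Components are arbitrary, may be reused, and may take values in any set. The last call outputs a prediction in $[q]$. The *address* of a call is the pair (component, input values).

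The necessity proof covers a larger class.

**Definition 3 (Program and Model).** A *program* with $s$ calls and width $w$ specifies, for each $x$, a graph on the calls $1,\dots,s$ whose edges point forward. It also specifies rules that compute the address $a_j(x)\in[q]^w$ of call $j$ from $x$ and the values returned by the calls feeding $j$.

A *model* is a program together with a memory $\theta:[q]^w\to[q]^w$. Call $j$ returns $\theta(a_j(x))$. The prediction is the first symbol returned by call $s$.

We say that $x$ *uses* $a$ if $a=a_j(x)$ for some $j$. We write $j\prec i$ if the graph for $x$ has a nonempty directed path from $j$ to $i$, and $j\preceq i$ if $j\prec i$ or $j=i$.

A graph model with $s\le\sqrt q$ is a model of width $O(s)$. Its nodes take at most $q+sq^n\le q^{n+1}$ values in total. We rename these by strings of $n+1$ symbols, with $y\in[q]$ named $(y,0,\dots,0)$.

**Definition 4 (Solved Input).** Given a set $\mathcal A$ of addresses, $x$ is *solved* if its prediction is correct and it uses only addresses in $\mathcal A$. For a training set of size $m$, we take $\mathcal A$ to be the addresses used in training, so $|\mathcal A|\le sm$.

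This is Li's notion of provable compositional generalization, stated for one input at a time.

### 2.2 Condition Definitions

**Definition 5 (Match).** An address $a$ *matches* $\zeta\in[q]^r$ at gate $v$ with slack $L$ if it is both

- *unambiguous*: $\Pr(\mathbf z_v=\zeta\mid x\text{ uses }a)\ge 1/L$, and
- *minimized*: $\Pr(x\text{ uses }a\mid \mathbf z_v=\zeta)\ge 1/L$.

At a given gate, an address matches at most $L$ tuples, and a tuple is matched by at most $sL$ addresses. When $L=1$, the address is used exactly when the tuple occurs.

**Definition 6 (Alignment with the True Hierarchy).** An input $x$ is *$L$-aligned* if some of its calls can be labeled by gates, with at most one label per call, so that:

1. some call $j\preceq s$ is labeled by the root;
2. if call $i$ is labeled $v$ and gate $u$ feeds $v$, then some call $j\prec i$ is labeled $u$;
3. if call $i$ is labeled $v$, then $a_i(x)$ matches $\mathbf z_v(x)$ at $v$ with slack $L$.

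In particular, every gate appears as a label, and the model is at least as deep as the hierarchy.

### 2.3 Necessity Assumption

**Assumption 1 (Bounded Program Class).** The program belongs to a class $\mathcal P$ of at most $2^N$ programs, fixed before the tables are drawn.

Some such bound is needed, since an unrestricted program could contain the answers. All graph models with $s\le\sqrt q$ fit into one such class, because there are only $2^{O(s^2\log 2s)}$ graphs with $s$ calls. The assumption also permits arbitrary task-independent computation between calls, such as a parser or a frozen network, together with $N$ learned bits of control.

## 3 Derivations

This section gives the statements and the ideas. Appendix A contains the proofs.

### 3.1 Necessity

Call a task *$\kappa$-spread* if, for all gates $u\ne v$ and all sets $U$,
$$\Pr(\mathbf z_v\in U)^2\le\frac{\kappa|U|}{N},\qquad \Pr\big((\mathbf z_u,\mathbf z_v)\in U\big)^2\le\frac{\kappa|U|}{Nq}.$$

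**Lemma 1 (Spread).** *For $\kappa\ge2^k$, a task on an admissible hierarchy is $\kappa$-spread except with probability at most $k^22^{n+k}/\kappa+o(1)$.*

The main step says that an address cannot narrow a true value down to a short list unless a matching address has already been reached.

**Lemma 2 (No Prediction without a Match).** *Fix $\kappa\ge1$ and $\delta\in(0,1)$. There is a constant $C_0\ge k$ such that, outside an event of probability $o(1)$ over the tables, every $\kappa$-spread task has the following property.*

*Take any model satisfying Assumption 1, any address set $\mathcal A$, and any gate $v$. Put*
$$R=\big\lceil C_0w(s+|\mathcal A|/N)\big\rceil.$$
*Call an address popular if it is used with probability at least $R/N$. Let $\lambda$ be a positive integer with $\lambda R\le\sqrt q$. Give each $a\in\mathcal A$ a list $\Lambda(a)\subseteq[q]$ of size at most $\lambda$, and of size at most one if $a$ is popular. Then there is a set $\xi$ of pairs $(a,\zeta)$ such that:*

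1. *in each pair, $a\in\mathcal A$ is unpopular and matches $\zeta$ at $v$ with slack $\lambda R^{s+3}$;*
2. *at most a $\delta/(2k)$ fraction of inputs are bad.*

*Here $x$ is bad if it uses only addresses in $\mathcal A$ and has a call $i$ with $z_v(x)\in\Lambda(a_i(x))$, although $(a_j(x),\mathbf z_v(x))\notin\xi$ for every $j\preceq i$.*

If there were many bad inputs, many entries of $f_v$ could each be predicted from many nearly disjoint groups of addresses. A small random sample of the memory would then predict a constant fraction of a random table, which is impossible.

The lists let us iterate. A correct prediction is a list of size one for the root, so some call matches the root's input tuple. Its address gives a short list for each gate feeding the root, and the lemma applies again.

**Proposition 1 (Necessity).** *Fix an admissible hierarchy and $\delta\in(0,1)$. There is a constant $C_0$ such that, for large $q$ and with probability at least $1-\delta$, the following holds for all models satisfying Assumption 1 and all $\mathcal A$. If $R$ is as in Lemma 2 and $L=R^{k(s+4)}\le q^{1/3}$, then at most a $\delta$ fraction of inputs are solved but not $L$-aligned.*

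Theorem 1 is the case of graph models. It also gives the cost of a wrong architecture. A fixed graph that admits no labeling with properties 1 and 2 of Definition 6 needs $Nq^{\Omega(1/s)}$ samples to solve more than a $\delta$ fraction of inputs.

### 3.2 Failure of Necessity

**Theorem 2 (Generalization without Alignment).** *Fix an integer $t\ge1$, a number $0<\epsilon\le1/(2t)$, and a hierarchy with $n\ge(t+2)r$. For large $q$ and every choice of tables, there are a graph model with $(\log q)^{O(1/\epsilon)}$ calls and a training set of size at most $N^{1+\epsilon}$ with the following properties.*

1. *Every input is solved.*
2. *The model consists of an encoder, a body and a read-out, and the tables enter only the body. For every gate $v$, the addresses of any $t$ calls in the body jointly have mutual information at most $1/q$ nats with $\mathbf z_v$.*
3. *If the task is $(\log q)$-spread, then on a $1-o(1)$ fraction of inputs, no address used matches $\mathbf z_v(x)$ at any gate $v$, even with slack $\sqrt q$.*

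For admissible hierarchies, the hypothesis of part 3 holds with probability $1-o(1)$ by Lemma 1.

The model computes on secret shares of the true values. It is deterministic, because it obtains its masks by hashing the input. Since it solves every input, it satisfies Li's condition with itself as the reference. That condition therefore does not imply alignment with the true hierarchy.

## 4 Example Approach

Li's approach builds the true hierarchy into the architecture. Theorem 1 shows that a size constraint can replace this knowledge.

**Algorithm 1.** Given $n$, $k$ and $N$, draw $m$ uniform labeled samples. Return any graph model with at most $k$ calls that fits the samples and uses at most $kN$ addresses on them.

The true hierarchy is such a model, so the algorithm always has an output.

**Corollary 1 (Alignment without a Structural Prior).** *Fix an admissible hierarchy and $\delta\in(0,1/2)$. There are constants $C'$ and $L$ such that, for large $q$ and $m\ge C'N\log q$, with probability at least $1-2\delta$, every possible output of Algorithm 1 is correct and $L$-aligned on at least a $1-2\delta$ fraction of inputs.*

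When $n>r$, a sample of size $O(N\log q)$ covers a vanishing fraction of the inputs. The guarantee is statistical, and we do not claim that the search is efficient.

## 5 Minimal Example

Consider the two-hop task $y=g(f(x_1,x_2),x_3)$ with independent tables. Here $N=q^2$, and we write $\mathbf z=(f(x_1,x_2),x_3)$. Can a model with a constant number of calls hide $\mathbf z$?

Call a model *$B$-ambiguous on $x$* if every address $a$ used by $x$ satisfies
$$\Pr\nolimits_{x'}\big(\mathbf z(x')=\mathbf z(x)\mid x'\text{ uses }a\big)<1/B.$$

The answer involves private information retrieval, or PIR (Chor et al. 1998).

**Definition 7 (Logarithmic PIR).** A *logarithmic PIR scheme* is a family of protocols, for infinitely many $K$, in which a constant number of servers each hold a database $D\in[K]^K$. A randomized user with index $i$ sends one query to each server in turn and receives a deterministic answer. Queries may depend on earlier answers. All messages have $O(\log K)$ bits, and uniformly over databases and indices:

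- the user outputs $D_i$ with probability $1-o(1)$;
- each server's query distributions for any two indices have total variation distance $o(1)$.

To our knowledge, the existence of such a scheme is open. The best constant-server communication bound we know of is $2^{O((\log\log K)^2)}$ (Ball, Podolskii, and Prior 2026).

**Theorem 3 (Equivalence for Bounded-Size Models).** *The following are equivalent.*

*(a) There are constants $s$ and $\eta>0$ such that, for infinitely many $q$, at least half of all two-hop tasks have a graph model with $s$ calls that is correct and $q^\eta$-ambiguous on a $1-o(1)$ fraction of inputs.*

*(b) A logarithmic PIR scheme exists.*

*If they hold, then for every $\epsilon>0$, (a) holds with models that use at most $N^{1+\epsilon}$ addresses in total.*

If no such scheme exists, bounded-size models cannot evade unambiguous representation in the sense of (a), whatever their training set. If one exists, they can do so with $N^{1+\epsilon}$ samples, one per address.

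## 6 Discussion

### 6.1 Local and Distributed Representations

Each side of the classical debate is right in one regime. Few calls and few samples force individual calls to represent the true constituents. Polylogarithmically many calls permit a distributed code with only slightly more data.

The model of Theorem 2 still follows the hierarchy at the level of large groups of nodes, since enough shares determine each value. What fails is alignment of individual components. In particular, a probe that reads $t$ calls of its body learns almost nothing about a hidden value, however powerful the probe is.

### 6.2 Scope and Future Work

Theorem 1 concerns fixed hierarchies, random tables, large alphabets and uniform test inputs. Its constants are large. It says nothing about structured tables such as XOR, or about dense networks whose learned components receive a new input on every sample. The model of Theorem 2 is constructed, and we do not show that gradient descent finds it.

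A gap remains between the ranges of Theorems 1 and 2. Theorem 3 identifies the obstacle at constant size. Hierarchies that grow with $q$ are a natural next case.

## 7 Related Work

**Compositional Generalization.** Many analyses work within a given model class or assume a known composition function (Wiedemer et al. 2023; Lippl and Stachenfeld 2025). Chang et al. (2026) study random-table tasks like ours. They determine the sample complexity of pattern matching on the two-hop task and observe that Transformer representations cluster by intermediate value.

**Recent Necessity Results.** Our component framework and the notions of unambiguous and minimized representation come from Li (2025). Uselis, Dittadi, and Oh (2026) derive linear, orthogonal embeddings from stable transfer of linear read-outs. Redhardt, Akram, and Schug (2025) prove that generalization makes task constituents decodable from the task encoding. Wu (2026) derives localized storage from constraints on reads and updates. These results do not recover a hidden hierarchy inside an arbitrarily wired model.

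**Complexity Theory and Cryptography.** Our task is a static version of tree evaluation, and alignment resembles the *thrifty* property of Cook et al. (2012). Wehr (2010) shows that minimum-depth branching programs are thrifty. Those programs read the raw tables, whereas our models may store any encoding of them. Cook and Mertz (2024) evaluate trees on masked values, and Henzinger, Pyne, and Ragavan (2026) connect that method to PIR.

Our proofs use several known ideas:

- Lemma 1 uses a cut argument related to that of Riis and Gadouleau (2019).
- Lemma 2 builds on the sampling arguments of Katz and Trevisan (2000) and Panigrahy, Talwar, and Wieder (2010). It sets aside frequently read cells, as Gur and Lachish (2021) do.
- Theorem 2 combines instance hiding (Beaver and Feigenbaum 1990) with secure computation on polynomial shares (Ben-Or, Goldwasser, and Wigderson 1988; Gennaro, Rabin, and Rabin 1998). Its guarantee follows the probing model of Ishai, Sahai, and Wagner (2003).
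- Theorem 3 uses Newman's (1991) reduction of randomness and the folklore device of grouping the message symbols of a local code.
- Corollary 1 uses the Occam argument of Blumer et al. (1987).

## 8 Conclusion

For generic hierarchical tasks, a model that generalizes from seen component inputs, with few calls and few samples, must contain the true hierarchy and represent its values with little ambiguity or redundancy. This necessity depends on the model's resources. It fails with polylogarithmically many calls, and whether bounded-size models can evade unambiguous representation is equivalent to a question about private information retrieval.

## Appendix A Proofs

### A.1 Proofs in Derivations Section

#### Proof of Lemma 1

Let $x,x'$ be independent inputs. For any function $Z$ of the input, Cauchy–Schwarz gives
$$\Pr(Z\in U)^2\le|U|\Pr\big(Z(x)=Z(x')\big).$$
It suffices to bound the collision probability by $\kappa q^{-r}$ for $\mathbf z_v$ and by $\kappa q^{-r-1}$ for $(\mathbf z_u,\mathbf z_v)$.

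*Trees.* By a Chernoff bound, with probability $1-o(1)$ every table is *balanced*: each value has at most $2q^{r-1}$ preimages. Fix such tables. Nodes with disjoint subtrees have independent values. By induction, a node whose subtree has $j$ gates takes each value with probability at most $2^j/q$. Hence $\ell$ nodes with disjoint subtrees have joint collision probability at most $2^kq^{-\ell}$.

The nodes feeding one gate give $\ell=r$. Two gates with disjoint subtrees give $\ell=2r$. If $u$ lies in the subtree of a node feeding $v$, then the nodes feeding $u$, together with another node feeding $v$, give $\ell=r+1$.

*Graphs without sharing.* Call a node a *coincidence* if it is an input on which $x$ and $x'$ agree, or a gate with different input tuples but equal values. Expose the pairs of values in topological order, with the tables random. Given the past, each node is a coincidence with probability at most $1/q$.

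If a gate has equal values and is not a coincidence, then all nodes feeding it have equal values. So every path from an input to a node with equal values contains a coincidence. Agreement on a set reached by $\ell$ disjoint paths therefore requires $\ell$ coincidences, which has probability at most $2^{n+k}q^{-\ell}$. This bounds the expected collision probability. Markov's inequality and a union bound over at most $k^2$ sets finish the proof. ∎

#### Proof of Lemma 2

Set
$$\beta=\frac{\delta}{48k^2},\qquad \gamma=\frac{\beta^2}{4\kappa},\qquad C_0=\frac{112}{\gamma}.$$
Then $R\ge16s/\beta$. Fix a topological order of the gates.

**Step 1: short descriptions cannot predict a table.** A *description* consists of a gate $v$, a program in $\mathcal P$, a set $W\subseteq[q]^r$, positive integers $R,\lambda\le q$, and a string of at most $\gamma N/4$ symbols of $[q]$.

The string encodes a collection of *items*. Each item has an address, a flag "popular" or "unpopular", and a content. The content is a word in $[q]^w$ for a *value item* and a subset of $[q]$ for a *list item*. A value item takes at most $3w$ symbols, and a list item with $l$ elements takes at most $4w\max(1,l)$. An item flagged popular has *rate* $1$. Otherwise its rate is $1/R$ for a value item and $1/(\lambda R)$ for a list item.

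Call $x$ *visible* if $\mathbf z_v(x)\in W$ and $\mathbf z_u(x)\notin W$ for every gate $u$ before $v$. By evaluating gates in order, one can decide visibility, and find $\mathbf z_v(x)$ for visible $x$, without reading $f_v$ on $W$.

A description produces guesses as follows. For an input $x$ and a call $i$, run the program on the calls $j\prec i$, reading returned values from the value items. Then look for a list item at the resulting address of call $i$. If a needed item is missing, put $\omega(x,i)=0$. Otherwise, let $\omega(x,i)$ be the reciprocal of the product of the rates of the distinct items used.

For $\zeta\in W$, the *score* of $y\in[q]$ is the sum of $\omega(x,i)$ over visible $x$ with $\mathbf z_v(x)=\zeta$ and calls $i$ whose list item contains $y$. The guess $\Gamma(\zeta)$ consists of the $\lfloor\sqrt q\rfloor$ symbols of highest score, with ties broken by order. Malformed strings give empty guesses.

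For a fixed description, the guesses are independent of the entries of $f_v$ on $W$. So the probability that $f_v(\zeta)\in\Gamma(\zeta)$ for at least $\gamma N$ tuples $\zeta\in W$ is at most $2^Nq^{-\gamma N/2}$. There are at most $2k\,4^Nq^{2+\gamma N/4}$ descriptions. Except with probability at most $2k\,8^Nq^{2-\gamma N/4}=o(1)$,
$$\text{every description makes fewer than }\gamma N\text{ correct guesses.}\tag{1}$$
Fix a $\kappa$-spread task satisfying (1), and any model, $\mathcal A$, $v$, $\lambda$ and $\Lambda$ as in the lemma.

**Step 2: the relation.** Write $P(\zeta)=\Pr(\mathbf z_v=\zeta)$, and let $\Pr_\zeta$ denote conditioning on this event. Put $\tau=1/(\lambda R^{s+1})$. Let $\xi$ consist of the pairs $(a,\zeta)$ such that
$$a\in\mathcal A\text{ is unpopular},\qquad P(\zeta)\ge\beta/N,\qquad \Pr\nolimits_\zeta(x\text{ uses }a)\ge\tau.$$
For such a pair, Bayes' rule gives
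$$\Pr(\mathbf z_v=\zeta\mid x\text{ uses }a)\ge\frac{\tau\beta/N}{R/N}\ge\frac1{\lambda R^{s+3}}.$$
This proves part 1. Suppose that part 2 fails. We construct a description that violates (1).

**Step 3: choosing $W$.** By spread, $\Pr(\mathbf z_u=\mathbf z_v)\le\sqrt{\kappa/q}$ for $u\ne v$. So for large $q$, at least a $\delta/(4k)$ fraction of inputs are bad and have no such equality.

Put each tuple in $W$ independently with probability $1/(2k)$. Each of these inputs is then visible with probability at least $1/(4k)$. Fix a $W$ for which the set $E$ of bad visible inputs has probability at least $\delta/(16k^2)=3\beta$.

Let $b_\zeta=\Pr_\zeta(E)$ and
$$U=\{\zeta:P(\zeta)\ge\beta/N,\ b_\zeta\ge\beta\}\subseteq W.$$
Tuples outside $U$ account for at most $2\beta$ of the probability of $E$, so $\Pr(\mathbf z_v\in U)\ge\beta$. By spread, $|U|\ge\beta^2N/\kappa=4\gamma N$.

**Step 4: sampling items.** For each $a\in\mathcal A$, form a value item with content $\theta(a)$ and a list item with content $\Lambda(a)$, both truthfully flagged. Keep each item independently with probability equal to its rate.

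There are at most $sN/R$ popular addresses. The expected length of the kept items is therefore at most
$$7w(sN+|\mathcal A|)/R\le7N/C_0=\gamma N/16.$$
With probability at least $3/4$, they fit in a description.

Fix $\zeta\in U$ and divide its scores by $|\{x:\mathbf z_v(x)=\zeta\}|$, which does not change their ranking. Since $\mathbb E\,\omega(x,i)\le1$, the expected sum of the scores is at most $s\lambda$. With probability at least $3/4$, the sum is at most $4s\lambda$. In that case, the number of symbols with score at least $\beta/2$ is at most
$$8s\lambda/\beta\le\lambda R\le\sqrt q.$$

For $x\in E$, choose a call $i(x)$ witnessing that $x$ is bad, and write $\omega_x=\omega(x,i(x))$. The score of $f_v(\zeta)$ is at least
$$Y=\sum_{x\in E}\Pr\nolimits_\zeta(x)\,\omega_x.$$
Each $\omega_x$ involves at most $s-1$ value items and one list item, all with addresses in $\mathcal A$. Thus $\mathbb E\,\omega_x=1$ and $\omega_x\le\lambda R^s$. In particular, $\mathbb EY=b_\zeta$ and $\operatorname{Cov}(\omega_x,\omega_{x'})\le\lambda R^s$.

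This covariance is zero unless $x'$ uses an unpopular address $a_j(x)$ with $j\preceq i(x)$. There are at most $s$ such addresses. None is paired with $\zeta$ in $\xi$, by the choice of $i(x)$. So each is used with $\Pr_\zeta$-probability less than $\tau$, and
$$\operatorname{Var}Y\le b_\zeta\cdot s\tau\cdot\lambda R^s=b_\zeta s/R.$$
Chebyshev's inequality gives $\Pr(Y<b_\zeta/2)\le4s/(R\beta)\le1/4$.

Combining the last two paragraphs with the bound on high-scoring symbols, $f_v(\zeta)\in\Gamma(\zeta)$ with probability at least $1/2$ for each $\zeta\in U$. Hence, with probability at least $1/3$, at least $|U|/4\ge\gamma N$ guesses are correct. Since $1/3+3/4>1$, some outcome has this property and also fits in a description. This contradicts (1). ∎

#### Proof of Proposition 1

Choose $\kappa$ so that the failure probability in Lemma 1 is at most $\delta/2+o(1)$, and take $C_0$ from Lemma 2. For large $q$, the conclusions of both lemmas hold with probability at least $1-\delta$.

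List the gates as $v_1,\dots,v_k$ in reverse topological order, so that $v_1$ is the root. Put $\lambda_e=R^{(e-1)(s+4)}$. Then $\lambda_eR\le L\le\sqrt q$ for $e\le k$. We apply Lemma 2 to $v_1,\dots,v_k$ in turn, with $\lambda=\lambda_e$, and obtain relations $\xi_{v_e}$. The lists are as follows.

- For the root, $\Lambda(a)$ contains only the first symbol of $\theta(a)$.
- For $u=v_e$ with $e>1$, consider every gate $v$ fed by $u$ and every $\zeta$ with $(a,\zeta)\in\xi_v$. Put the coordinate of $\zeta$ corresponding to $u$ into $\Lambda(a)$.

A list of the second kind is empty if $a$ is popular, and has size at most $k\lambda_{e-1}R^{s+3}\le\lambda_e$. So the lemma applies.

Every resulting pair matches with slack $L/R$. Since $R\ge s$, each relation pairs an address with at most $L$ tuples, and a tuple with at most $L$ addresses.

Say that call $j$ *plays* $v$ on $x$ if $(a_j(x),\mathbf z_v(x))\in\xi_v$. If one call plays both $u$ and $v\ne u$, then $(\mathbf z_u(x),\mathbf z_v(x))$ lies in a fixed set of at most $NL^2$ pairs. By spread, the probability that some call plays two gates is at most
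$$k^2\sqrt{\kappa L^2/q}\le k^2\sqrt\kappa\,q^{-1/6}\le\delta/2.$$
Discard these inputs, and also those that are bad for some gate. At most a $\delta$ fraction is discarded.

Let $x$ be a remaining solved input, and label each call by the gate it plays, if any. Property 3 of Definition 6 holds by construction.

The prediction is correct, so the root's list at $a_s(x)$ contains the root's value. As $x$ is not bad, some $j\preceq s$ plays the root. This is property 1.

Suppose call $i$ plays $v$ and gate $u$ feeds $v$. Then the list for $u$ at $a_i(x)$ contains $z_u(x)$, so some $j\preceq i$ plays $u$. No call plays two gates, so $j\ne i$. This is property 2. ∎

#### Proof of Theorem 1

For $C\ge1$, the hypothesis gives $2^s\le q^{1/3}$, so $s\le\sqrt q$. Thus Assumption 1 holds, $w=O(s)$ and $|\mathcal A|\le sm$. It follows that $R=O(s^2(1+m/N))$, and $R^{k(s+4)}\le(2s+m/N)^{Cs}$ for a suitable $C$. Alignment is preserved when the slack grows, so Proposition 1 gives the result. ∎

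#### Proof of Theorem 2

**Parameters.** Let
$$h=\lceil(\log q)^{2/\epsilon}\rceil,\qquad d=\lceil\log_hq\rceil,\qquad \ell=trdh.$$
Choose a prime $p$ with $\ell<p\le2\ell$, and put $\mathbb F=\mathbb F_p$. For large $q$ we have $2trd\le\log q\le h^{\epsilon/2}$, so $p\le h^{1+\epsilon/2}$. Since $h^d<qh$,
$$p^{rd}\le N^{1+\epsilon/2+o(1)}.\tag{2}$$

Identify each symbol with its vector of $d$ digits in base $h$, viewed in $\mathbb F^d$. By interpolation, $f_v$ extends to a polynomial map $F_v:\mathbb F^{rd}\to\mathbb F^d$ of total degree at most $rd(h-1)$.

**A randomized computation.** A *sharing* of $z\in\mathbb F^d$ is a polynomial $\sigma:\mathbb F\to\mathbb F^d$ of degree at most $t$ with $\sigma(0)=z$. It is *fresh* if its other coefficients are new uniform coins. The body has $\ell$ *columns*, numbered $1,\dots,\ell$, and column $j$ holds $\sigma(j)$. Let $c_1,\dots,c_\ell$ satisfy $Q(0)=\sum_jc_jQ(j)$ for all polynomials $Q$ of degree less than $\ell$.

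1. The encoder distributes a fresh sharing of each input symbol.
2. At a gate $v$ whose arguments have sharings $\sigma_1,\dots,\sigma_r$, column $j$ looks up $u_j=F_v(\sigma_1(j),\dots,\sigma_r(j))$. It forms a fresh sharing $\psi_j$ of $u_j$ and passes $\psi_j(i)$ to each column $i$. Column $i$ computes $\sum_jc_j\psi_j(i)$.
3. The read-out interpolates the root's sharing at zero and converts the digits to a symbol.

The polynomial $F_v(\sigma_1,\dots,\sigma_r)$ has degree at most $trd(h-1)<\ell$ and equals $z_v$ at zero. Hence $\sum_jc_ju_j=z_v$, and $\sum_jc_j\psi_j$ is a sharing of $z_v$. The output is therefore correct for every choice of coins.

Fix $t$ columns. Everything computed in them is a fixed function of their own coins and the values they receive from the encoder and the other columns. Those values are evaluations of fresh sharings at $t$ distinct nonzero points. Each such batch is uniform and independent of the past. So the joint distribution of everything in these columns does not depend on $x$.

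**Removing the coins.** The computation uses $J=O(d\ell)$ coins in $\mathbb F$. Draw uniformly random maps $E_1,\dots,E_n:[q]\to\mathbb F^J$, independently of the tables. Let the encoder supply the coins
$$\rho(x)=\sum_iE_i(x_i).$$
The vectors $\rho(x)$ are uniform and pairwise independent.

Implement the computation with one field element per hidden node and a separate component per call. A lookup call reads $rd$ field elements. Every other call reads one input symbol, or at most two field elements, or the digits of the output. So each call has at most $p^{rd}$ addresses, and each call outside the body has at most $q$.

The number of calls is $s=O(d\ell^2)=(\log q)^{O(1/\epsilon)}$. For any choice of the maps $E_i$, take one training sample for each address that occurs. By (2), this takes at most $sp^{rd}\le N^{1+\epsilon}$ samples, which proves part 1.

**Information.** Let $V(x)$ be the addresses of $t$ given calls in the body. With uniform coins, $V(x)$ has a distribution $\nu$ that does not depend on $x$ and is supported on at most $p^{rdt}$ points.

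Let $X_\zeta=\{x:\mathbf z_v(x)=\zeta\}$. For nonempty $X_\zeta$, let $\nu_\zeta$ be the distribution of $V$ on $X_\zeta$ once the maps $E_i$ are fixed. Pairwise independence gives
$$\mathbb E\,\chi^2(\nu_\zeta\,\|\,\nu)=\sum_y\frac{\operatorname{Var}\nu_\zeta(y)}{\nu(y)}\le\frac{p^{rdt}}{|X_\zeta|}.$$
We also have $I(V;\mathbf z_v)\le\sum_\zeta\frac{|X_\zeta|}{q^n}\mathrm{KL}(\nu_\zeta\|\nu)$ and $\mathrm{KL}\le\chi^2$. Using (2), $t\epsilon\le1/2$ and $q^n\ge N^{t+2}$, we obtain
$$\mathbb E\,I(V;\mathbf z_v)\le p^{rdt}N/q^n\le N^{-3/4+o(1)}.$$
There are at most $ks^t=N^{o(1)}$ choices of a gate and $t$ calls. By Markov's inequality, with probability $1-o(1)$ all these mutual informations are at most $N^{-1/2}\le1/q$. Fixing such maps proves part 2.

**No matches.** Fix a gate $v$ and a call. Each address matches at most $\sqrt q$ tuples with slack $\sqrt q$.

For a call outside the body, its addresses together match at most $q^{3/2}$ tuples. By spread, $\mathbf z_v$ is among them with probability at most $q^{-1/4}\sqrt{\log q}$.

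For a call in the body, Pinsker's inequality shows that its address and $\mathbf z_v$ are within total variation distance $q^{-1/2}$ of being independent. A match then has probability at most $q^{-1/2}+q^{-3/4}\sqrt{\log q}$.

A union bound over the $ks$ pairs of a gate and a call proves part 3. ∎

### A.2 Proof in Example Approach Section

#### Proof of Corollary 1

After renaming values, every possible output has width $w=O(1)$. Its set of solved inputs is determined by its graph and by at most $kN$ address–value pairs. So there are $\exp(O(N\log q))$ possible solved sets.

A set of probability less than $1-\delta$ contains the whole sample with probability at most $e^{-\delta m}$. For large $C'$, a union bound shows that, with probability at least $1-\delta$, every possible output solves at least a $1-\delta$ fraction of inputs.

Now apply Proposition 1. Since $s\le k$ and $|\mathcal A|\le kN$, both $R$ and $L$ are bounded by constants. ∎

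### A.3 Proof in Minimal Example Section

#### Proof of Theorem 3

**(a) implies (b).** We may assume $\eta\le1$. Put $B=q^\eta$ and $K=\lfloor B^{1/4}\rfloor$. Almost all $f$ are balanced in the sense of the proof of Lemma 1. Fix a balanced $f$ for which at least a third of the tables $g$ have a model as in (a), and choose one model for each such $g$. The table $f$ is public. After renaming, addresses and values have $O(\log K)$ bits.

A *key* is a pair of maps $\pi:[q]^2\to[K]$ and $\sigma:[q]^2\to[q]$. It converts a database $D$ into the table
$$g(\zeta)=\sigma(\zeta)+D_{\pi(\zeta)}\pmod q.$$
Suppose this $g$ has a model, and the user knows the key and the model's graph. To retrieve $D_i$, the user draws $x$ uniformly subject to $\pi(\mathbf z(x))=i$. The user runs the model on $x$, sending the address of call $j$ to server $j$, who returns its value. The user then subtracts $\sigma(\mathbf z(x))$ from the prediction.

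Fix $D$ and draw the key uniformly. Then $g$ is uniform and independent of $\pi$. Condition on a $g$ that has a model. Let $G$ be the set of inputs on which that model is correct and $B$-ambiguous, and define
$$u(a)=\Pr(x\text{ uses }a),\qquad P_j(a,\zeta)=\Pr(x\in G,\ a_j=a,\ \mathbf z=\zeta).$$
Put $P_j(a)=\sum_\zeta P_j(a,\zeta)$. Then $P_j(a,\zeta)\le u(a)/B$, $P_j(a)\le u(a)$ and $\sum_au(a)\le s$.

Over the choice of $\pi$, the variable
$$Y_{ij}(a)=K\sum_{\zeta:\pi(\zeta)=i}P_j(a,\zeta)$$
has mean $P_j(a)$ and variance at most $Ku(a)^2/B$. Therefore
$$\mathbb E\sum_{i,j,a}|Y_{ij}(a)-P_j(a)|\le s^2K^{3/2}B^{-1/2}=o(1).$$
Similarly, $Y_i=K\Pr(\pi(\mathbf z)=i)$ has mean $1$ and variance at most $2K/N$, so $\mathbb E\sum_i|Y_i-1|=o(1)$. By Markov's inequality, both sums are $o(1)$ for a $1-o(1)$ fraction of maps $\pi$.

For a user with index $i$, the event that $x\in G$ and $a_j=a$ has probability $Y_{ij}(a)/Y_i$. For the maps $\pi$ just described, this measure on addresses is within $\ell_1$ distance $o(1)$ of $P_j$. The measure $P_j$ has total mass $1-o(1)$ and does not depend on $i$. This gives correctness and privacy for all indices.

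Thus, for each $D$, a random key works with probability at least $1/4$. A union bound over the $K^K$ databases gives a public list of $O(K\log K)$ keys that contains a working key for each. One additional server, asked first with an empty query, announces the first working key and the model's graph. This takes $O(\log K)$ bits and proves (b).

**(b) implies (a).** Suppose the scheme has $\ell$ servers and messages in $[K^c]$, for an integer $c\ge1$.

We first reduce its randomness. Sample $K^{c+4}$ random seeds for the user. For each $D$ and $i$, consider the error event and all events of the form "server $j$ receives a query in a given set". There are at most $K^{K+1}(1+\ell2^{K^c})$ events. By Hoeffding's inequality, some sample preserves all their probabilities to within $1/K$. After enlarging $c$, we may therefore take the seed to be uniform in $[K^c]$.

Fix an integer $b\ge\max(1+c(\ell+1),\,c/\epsilon)$, and let $q=K^b$. The model computes
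$$z=f(x_1,x_2),\qquad \rho=x_1\bmod K^c,\qquad i=x_3\bmod K,\qquad x_3'=\lfloor x_3/K\rfloor.$$
For each $e\in\{1,\dots,b\}$, it runs the scheme with index $i$ and seed $\rho$. The database for this run has, as its entry $i'$, the $e$-th base-$K$ digit of $g(z,Kx_3'+i')$.

A user call reads $i$, $\rho$ and the earlier answers of its run. A server call reads $z$, $x_3'$ and its query. The last call assembles the $b$ digits. Every call has its own component.

There are constantly many calls, each with at most $NK^c\le N^{1+\epsilon/2}$ addresses. So the model uses at most $N^{1+\epsilon}$ addresses for large $q$.

For each value of $\rho$, the table $f$ supplies $q^2/K^c$ independent values of $z$. The expected total variation distance of $(z,\rho)$ from uniform is thus at most $\sqrt{K^c/q}=o(1)$. For a $1-o(1)$ fraction of tables $f$, the tuple $(z,\rho,i,x_3')$ is therefore $o(1)$-close to uniform. For these $f$ and every $g$, the model errs with probability $o(1)$.

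Put $B=\sqrt K=q^{1/(2b)}$. Each address gives conditional probability at least $1/B$ to at most $B$ tuples, which we call its list. It remains to show that, for each call, $\mathbf z$ lies in the list of its address with probability $o(1)$.

- The address of the call computing $f$ is independent of $x_3$, so the probability is at most $B/q$.
- For a server call, privacy implies that its address and $i$ are $o(1)$-close to independent. The probability is at most $B/K+o(1)$.
- Every other call has at most $q$ addresses, by the choice of $b$. Their lists cover at most $qB=o(N)$ tuples, and $\mathbf z$ is $o(1)$-close to uniform.

Hence the model is correct and $B$-ambiguous on a $1-o(1)$ fraction of inputs. This proves (a) and the final statement of the theorem. ∎
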